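\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Ambiguity Aversion Meets Sparsity:\\ Sharp Rates for Dirichlet Process Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing squared loss under a Dirichlet process posterior yields Ridge regression. Bariletto and Ho combined this posterior with smooth ambiguity aversion and applied the result to sparse regression, but their link with the LASSO relies on a prior that changes with the coefficient being optimized. We show that ambiguity aversion makes sparse estimation possible under a fixed prior, and we determine how much of it is needed. Consider $n$ observations of $d\ge n^2$ Gaussian covariates, $s$ of which are relevant, and constant relative ambiguity aversion at most $q-1$. Over all Dirichlet process priors that treat the covariates symmetrically, the best attainable excess risk is of exact order
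\[
\min\Big\{1,\ \frac sn\Big(\log d+\frac dq\Big)\Big\}.
\]
Thus consistency requires $q\gg sd/n$, and the minimax rate is reached at $q\asymp d/\log d$. One explicit convex criterion, depending on $d$ alone, attains it. No prior, symmetric or not, is consistent when $q\ll d/n$. Finally, the optimal criterion can be evaluated exactly in polynomially many operations, whereas its Monte Carlo approximations need exponentially many posterior draws.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning tasks ask for a minimizer of a risk $\mathcal R_{p_*}(\theta)$, where $\mathcal R_p(\theta):=\E_{\xi\sim p}[h(\theta,\xi)]$ and the law $p_*$ is known only through a sample $\bm\xi^n=(\xi_1,\dots,\xi_n)$. Distributionally robust optimization (DRO) replaces the empirical risk by a criterion that also accounts for other plausible laws. Much of its statistical appeal comes from its connection with regularization. For suitable ambiguity sets, min-max DRO coincides with the square-root LASSO \citep{xu,blanchet}, and so inherits optimal guarantees in high dimension \citep{belloni}.

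\citet{bh} proposed a Bayesian alternative, developed further by \citet{bnh}. Their estimator $\theta_n$ minimizes
\begin{equation}\label{eq:V}
V_{\bm\xi^n}(\theta):=\int\phi(\mathcal R_p(\theta))\,Q_{\bm\xi^n}(\mathrm dp).
\end{equation}
Here $Q_{\bm\xi^n}$ is the posterior under a Dirichlet process (DP) prior with concentration $\alpha$ and centering measure $p_0$ \citep{ferguson}. The convex increasing function $\phi$ expresses smooth ambiguity aversion \citep{kmm}. For squared loss and linear $\phi$, their Proposition 2.1 obtains Ridge regression from a Gaussian $p_0$. It obtains the LASSO by giving the $j$th covariate prior variance $|\theta_j|^{-1}$. That centering measure depends on the decision $\theta$, so it does not describe a single belief about $p_*$. Moreover, their guarantees are inherited from those of the empirical risk, and deteriorate as $\phi$ becomes more curved. This leaves a basic question open: can ambiguity aversion, with a fixed prior, achieve something that the ambiguity-neutral criterion cannot, such as sparse estimation?

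\paragraph{Contribution.} We answer this question for high-dimensional linear regression with $\phi(t)=t^q$. Our main result, Theorem \ref{thm:main}, shows that for $d\ge n^2$ the best excess risk over all concentration parameters, all symmetric centering measures and all exponents up to $q$ is of order
\[
\min\Big\{1,\ \frac{s\log d}{n}+\frac{sd}{nq}\Big\}.
\]
The upper bound is attained when the prior draws covariates from the vertices of a cube. At $q=1$ this prior gives Ridge regression, which is inconsistent. At $q\asymp d/\log d$ the \emph{same posterior} gives the minimax rate, with no tuning to the sparsity, the noise level or the sample size. The whole improvement is therefore due to ambiguity aversion.

The optimal estimator nearly interpolates the data, which relates our work to the study of benign overfitting. \citet{muthukumar} showed that interpolation costs an excess risk of order $n/d$. They reached the sparse rate plus this cost in two stages, by running a sparse estimator and then interpolating its residuals. Among minimum-norm interpolators, the $\ell_1$ one has excess risk of order $1/\log(d/n)$ \citep{wang}, and suitable $\ell_p$ ones have polynomial rates \citep{donhauser}. To our knowledge, neither a sparse rate for \eqref{eq:V} nor a lower bound in terms of ambiguity aversion was previously available.

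Section \ref{sec:decision} describes the regularizers that \eqref{eq:V} induces. Section \ref{sec:stat} states the upper and lower bounds, Section \ref{sec:MC} treats computation, and Section \ref{sec:disc} discusses what remains open. All proofs are in Appendix \ref{app}.

\section{Decision Theory and Regularization}\label{sec:decision}

Throughout, $\xi=(y,x)\in\R\times\R^d$, $\theta\in\R^d$ and $h(\theta,\xi)=(y-\theta^\top x)^2$. The sample is collected in a response vector $Y\in\R^n$ and a design matrix $X\in\R^{n\times d}$. We call $\theta$ an \emph{interpolant} if $X\theta=Y$. The Euclidean and operator norms are written $\|\cdot\|$, and $e_1,\dots,e_d$ is the standard basis. The letters $c,C$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

\subsection{The Dirichlet Process}

By conjugacy, a draw from $Q_{\bm\xi^n}$ has the form $\sum_{i=1}^nw_i\delta_{\xi_i}+w_0P$, where $(w_0,\dots,w_n)\sim\mathrm{Dirichlet}(\alpha,1,\dots,1)$ is independent of $P\sim\mathrm{DP}(\alpha,p_0)$. In turn, $P=\sum_{l\ge1}\pi_l\delta_{(y_l^0,x_l^0)}$. Its atoms are iid from $p_0$ and independent of the stick-breaking weights, and $\pi_1\sim\mathrm{Beta}(1,\alpha)$ \citep[Chapter 4]{ghosal}. Hence
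\begin{equation}\label{eq:W}
V_{\bm\xi^n}(\theta)=W(\theta,Y-X\theta),\qquad W(\theta,r):=\E\,\phi\Big(\sum_{i=1}^nw_ir_i^2+w_0\mathcal R_P(\theta)\Big).
\end{equation}
The function $W$ is convex and does not depend on the data.

We call $p_0$ \emph{symmetric} if it is unchanged when the coordinates of $x$ are permuted or have their signs flipped. Such a prior carries no information about which covariates matter, or in which direction. Our main example is the \emph{cube prior}, under which $y=0$ and $x$ is uniform on $\{-1/d,1/d\}^d$.

\subsection{Ambiguity Aversion}

Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, convex and strictly increasing. For $q\ge1$, we say that $\phi$ has \emph{index at most $q$} if $u\mapsto\phi(u^{1/q})$ is concave. For smooth $\phi$, this means that the relative Arrow--Pratt coefficient $t\phi''(t)/\phi'(t)$ is at most $q-1$ \citep{pratt}. The extreme case $\phi(t)=t^q$ has constant relative ambiguity aversion. It suits an unbounded loss, and the preference it defines does not depend on the units of the loss.

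We always assume that $p_0$ has finite moments of order $2q$ and that $\E_{p_0}[xx^\top]$ is positive definite. Then $W$ is finite, and $W(\cdot,0)$ and $V_{\bm\xi^n}$ are strictly convex and coercive. In particular, $\theta_n$ exists and is unique.

\paragraph{Connections to Regularization.} Define $\|\theta\|_{p_0,q}:=(\E_{p_0}|\theta^\top x|^{2q})^{1/(2q)}$. The next result identifies this norm as the regularizer behind the criterion.

\begin{proposition}\label{pro:norm}
Let $\phi(t)=t^q$, and suppose that $y=0$ under $p_0$. For every interpolant $\tilde\theta$,
\[
\|\theta_n\|_{p_0,q}^{2q}\le\frac{\|\tilde\theta\|_{p_0,q}^{2q}}{\E[\pi_1^q]},\qquad
\|Y-X\theta_n\|^2\le(\alpha+n)\,\E[w_0^q]^{1/q}\,\|\tilde\theta\|_{p_0,q}^2.
\]
If interpolants exist, then as $\alpha\downarrow0$, $\theta_n$ converges to the interpolant of least norm $\|\cdot\|_{p_0,q}$.
\end{proposition}

As $p_0$ varies, these are exactly the norms of the $d$-dimensional subspaces of $L^{2q}$. For $q=1$ they are all Euclidean. As $q\to\infty$ they approximate any norm, by taking $p_0$ uniform on its dual ball. Ambiguity aversion therefore controls how far the regularizer can depart from a Ridge penalty.

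\section{Statistical Properties}\label{sec:stat}

We work with the linear model
\begin{equation}\label{eq:model}
Y=X\theta_*+\varepsilon,\qquad X_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad\varepsilon\sim\mathcal N(0,I_n)\text{ independent of }X.
\end{equation}
The excess risk is $\mathcal R_{p_*}(\theta)-\mathcal R_{p_*}(\theta_*)=\|\theta-\theta_*\|^2$. For an integer $s\ge1$, a vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries.

\begin{remark}\label{rem:gauss}
Ambiguity aversion does not help if $p_0$ is invariant under rotations of $x$, as the standard Gaussian is. In that case $W(\theta,r)$ is a nondecreasing function of $\|\theta\|$. So $\theta_n$ lies in the row space of $X$, and $\E\|\theta_n-\theta_*\|^2\ge(1-n/d)\|\theta_*\|^2$. This is the familiar obstruction for rotation-invariant methods \citep{ng}.
\end{remark}

\paragraph{Finite-Sample Guarantees.} An ambiguity-neutral decision maker sees only the second moments of $p_0$, and cannot tell the cube prior from a Gaussian one. For large $q$ the two behave very differently.

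\begin{theorem}\label{thm:upper}
Let $p_0$ be the cube prior, $\alpha\in(0,1]$, and $\phi(t)=t^q$ with $q$ a positive integer. Assume
\[
n\le cd,\qquad q\le\frac{cd}{\log d},\qquad\kappa:=\frac{sd}{nq}\le c.
\]
Let $\theta_*$ be $s$-sparse. In \eqref{eq:model}, let $\varepsilon$ be any nonzero vector independent of $X$, and put $\sigma^2:=\|\varepsilon\|^2/n$. Then, with probability at least $1-C/d$,
\[
\|\theta_n-\theta_*\|^2\le C\big(\sigma^2+\kappa\|\theta_*\|^2\big)\Big(\frac{sd}{nq}+\frac nd\Big).
\]
\end{theorem}

Take $\alpha=1$ and $q=\lfloor cd/\log d\rfloor$, so that both the belief and the preference depend on $d$ alone. If $\|\theta_*\|^2\le\sigma^2n/(s\log d)$, the bound is of order $\sigma^2(s\log d/n+n/d)$. No assumption on the distribution of the noise is needed.

The following heuristic explains the result. For the cube prior, $d\|\theta\|_{p_0,q}$ is within constant factors of $\inf\{\|\theta'\|_1+\sqrt q\|\theta''\|:\theta'+\theta''=\theta\}$ \citep{montgomery,hitczenko}. Since $XX^\top\approx dI$, the dense part $\theta''$ can absorb a residual $r$ at a cost of about $\sqrt{q/d}\,\|r\|$. What remains for $\theta'$ is a square-root LASSO problem. An equivalence up to constant factors says nothing about minimizers, however, so the proof uses moment bounds with matching leading terms (Lemma \ref{lem:moments}).

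\paragraph{Lower Bounds.} No other symmetric prior improves on the term $sd/(nq)$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:model}, $d\ge Cn$ and $s\le n$, and let $\theta_*=s^{-1/2}(e_1+\dots+e_s)$. Let $\phi(t)=t^q$ with real $q\ge2$. For every $\alpha>0$ and every symmetric $p_0$,
\[
\PP\Big[\|\theta_n-\theta_*\|^2\ge c\min\Big\{1,\frac{sd}{nq}\Big\}\Big]\ge\frac1{16}.
\]
\end{theorem}

The prior may depend on $n$, $d$, $s$ and $q$, and the estimator need not be close to an interpolant. The proof combines two facts. A reflection of the data shows that any accurate convex estimator exerts only a small penalty gradient on a relevant coordinate (Lemma \ref{lem:reflection}). On the other hand, a symmetric $L^{2q}$ penalty has a gradient on large coordinates that is at least of order $\sqrt{d/q}$ times its average gradient on small ones (Lemma \ref{lem:gradient}). For the LASSO, the largest possible gradient is the same on all coordinates.

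The consistency threshold for a single relevant covariate holds without symmetry and without the power form of $\phi$.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:model}, and let $\phi$ have index at most $q$, where $1\le q\le cd/n$. For every $\alpha>0$ and every $p_0$, there is $\theta_*\in\{\pm e_1,\dots,\pm e_d\}$ such that $\PP[\|\theta_n-\theta_*\|>1/4]\ge1/3$.
\end{theorem}

\paragraph{The Optimal Rate.} Say that $\delta>0$ is \emph{attainable at level $q$} if there are $\alpha>0$, a symmetric $p_0$ and $q'\in[1,q]$ such that, with $\phi(t)=t^{q'}$ and under \eqref{eq:model},
\[
\PP\big[\|\theta_n-\theta_*\|^2\le\delta\big]\ge0.95\quad\text{for every $s$-sparse $\theta_*$ with }\|\theta_*\|\le1.
\]
Let $\mathcal E(n,d,s,q)$ be the infimum of the attainable values.

\begin{theorem}\label{thm:main}
If $d\ge n^2\ge4$ and $n\ge Cs\log d$, then for all $q\ge1$,
\[
\mathcal E(n,d,s,q)\asymp\min\Big\{1,\ \frac sn\Big(\log d+\frac dq\Big)\Big\}.
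\]
\end{theorem}

There are three regimes. Up to $q\asymp sd/n$, the excess risk stays bounded away from zero. From there to $q\asymp d/\log d$, it is inversely proportional to $q$, so multiplying ambiguity aversion by a large factor is worth as much as multiplying the sample size by that factor. Beyond that point it has the order $s\log d/n$, which is minimax over all estimators \citep{rwy11}.

\begin{remark}
For $d<n^2$, Theorems \ref{thm:upper} and \ref{thm:lower} still match, under their assumptions, whenever $q\le sd^2/n^2$. One can also append independent standard normal covariates until the dimension is $n^2$, and discard their fitted coefficients. For $\|\theta_*\|\le1$ and $n\ge Cs\log n$, Theorem \ref{thm:upper} then gives an excess risk of order at most $s\log n/n$.
\end{remark}

\section{Exact Evaluation and Monte Carlo Approximation}\label{sec:MC}

For integer $q$, the criterion is a convex polynomial in $\theta$, given by the classical formula for the moments of a DP mean \citep[see][]{cifarelli}. Write $[z^q]$ for the coefficient of $z^q$, and $(a)_q:=a(a+1)\cdots(a+q-1)$.

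\begin{proposition}\label{pro:exact}
Let $\phi(t)=t^q$ with integer $q$, and put $r=Y-X\theta$ and $\mu_l(\theta)=\E_{p_0}[h(\theta,\xi)^l]$. Then
\[
V_{\bm\xi^n}(\theta)=\frac{q!}{(\alpha+n)_q}\,[z^q]\exp\Big\{\sum_{l=1}^q\frac{z^l}{l}\Big(\sum_{i=1}^nr_i^{2l}+\alpha\mu_l(\theta)\Big)\Big\}.
\]
For the cube prior, $\mu_l(\theta)=(2l)!\,[z^{2l}]\prod_{j}\cosh(z\theta_j/d)$, and $V_{\bm\xi^n}(\theta)$ can be computed in $O(nd+nq+dq^2)$ arithmetic operations.
\end{proposition}

\citet{bh} instead minimize approximations of the form
\[
\hat V_{\bm\xi^n}(\theta,T,N)=\frac1N\sum_{l=1}^N\phi\Big(\sum_{j=1}^Tp_{lj}\,h(\theta,\xi_{lj})\Big).
\]
Each atom $\xi_{lj}$ is either a draw from $p_0$ or a randomly indexed observation. The nonnegative weights, the indices and the prior draws are independent of the data. The next result shows that these approximations cannot reproduce Theorem \ref{thm:upper} at a reasonable cost.

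\begin{theorem}\label{thm:MC}
Assume \eqref{eq:model}, and suppose that $y=0$ under $p_0$. Let $\alpha$ and $T$ be arbitrary, and let $\phi$ be any continuous, convex, strictly increasing function. If $\log(10N)\le cd/n$, there is $\theta_*\in\{e_1,\dots,e_d\}$ such that, with probability at least $1/3$, $\hat V_{\bm\xi^n}(\cdot,T,N)$ has a minimizer at distance more than $1/4$ from $\theta_*$.
\end{theorem}

In words, $N$ posterior draws can express an ambiguity index of only about $\log N$, however curved $\phi$ may be.

\section{Discussion}\label{sec:disc}

We have shown that smooth ambiguity aversion can turn an inconsistent Bayesian decision rule into a minimax optimal one, without changing the posterior, and we have found the rate at every intermediate degree of aversion. The gain requires aversion that grows with the dimension, a prior that is not rotation invariant, and an evaluation method other than plain posterior sampling.

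Some questions remain. The sharp rate is proved for power functions $\phi$ and symmetric priors. For general $\phi$ and $p_0$ we have only the threshold in Theorem \ref{thm:all}, and the exponential $\phi$, whose index is unbounded, is not covered by it. We do not know the optimal rate for large $q$ when $d<n^2$ and no covariates are appended. Finally, our proofs use an isotropic Gaussian design, and we have not tried to optimize the constants.

\begin{thebibliography}{99}\small

\bibitem[Bariletto and Ho(2024)]{bh} N.~Bariletto and N.~Ho. Bayesian nonparametrics meets data-driven distributionally robust optimization. \emph{NeurIPS}, 2024. arXiv:2401.15771.

\bibitem[Bariletto et~al.(2024)]{bnh} N.~Bariletto, K.~Nguyen, and N.~Ho. Data-driven DRO and economic decision theory: An analytical synthesis with Bayesian nonparametric advancements. arXiv:2405.13160, 2024.

\bibitem[Belloni et~al.(2011)]{belloni} A.~Belloni, V.~Chernozhukov, and L.~Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98, 2011.

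\bibitem[Blanchet et~al.(2019)]{blanchet} J.~Blanchet, Y.~Kang, and K.~Murthy. Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.}, 56, 2019.

\bibitem[Cifarelli and Regazzini(1990)]{cifarelli} D.~M. Cifarelli and E.~Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.}, 18, 1990.

\bibitem[Donhauser et~al.(2022)]{donhauser} K.~Donhauser, N.~Ruggeri, S.~Stojanovic, and F.~Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. \emph{ICML}, 2022.

\bibitem[Ferguson(1973)]{ferguson} T.~S. Ferguson. A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, 1, 1973.

\bibitem[Ghosal and van~der Vaart(2017)]{ghosal} S.~Ghosal and A.~van~der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem[Gurvits(2008)]{gurvits} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. \emph{Electron. J. Combin.}, 15, 2008.

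\bibitem[Hitczenko(1993)]{hitczenko} P.~Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. \emph{Israel J. Math.}, 84, 1993.

\bibitem[Klibanoff et~al.(2005)]{kmm} P.~Klibanoff, M.~Marinacci, and S.~Mukerji. A smooth model of decision making under ambiguity. \emph{Econometrica}, 73, 2005.

\bibitem[Montgomery-Smith(1990)]{montgomery} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109, 1990.

\bibitem[Muthukumar et~al.(2020)]{muthukumar} V.~Muthukumar, K.~Vodrahalli, V.~Subramanian, and A.~Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.

\bibitem[Nayar and Oleszkiewicz(2012)]{nayar} P.~Nayar and K.~Oleszkiewicz. Khinchine type inequalities with optimal constants via ultra log-concavity. \emph{Positivity}, 16, 2012.

\bibitem[Newman(1975)]{newman} C.~M. Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.}, 41, 1975.

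\bibitem[Ng(2004)]{ng} A.~Y. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.

\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pratt(1964)]{pratt} J.~W. Pratt. Risk aversion in the small and in the large. \emph{Econometrica}, 32, 1964.

\bibitem[Raskutti et~al.(2010)]{rwy10} G.~Raskutti, M.~J. Wainwright, and B.~Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem[Raskutti et~al.(2011)]{rwy11} G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wang et~al.(2022)]{wang} G.~Wang, K.~Donhauser, and F.~Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.

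\bibitem[Xu et~al.(2010)]{xu} H.~Xu, C.~Caramanis, and S.~Mannor. Robust regression and Lasso. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\end{thebibliography}

\appendix

\section{Technical Proofs}\label{app}

We write $k:=2q$, and $\eta=(\eta_1,\dots,\eta_d)$ denotes independent uniform signs. We use the following known facts.

\begin{itemize}
\item[(F1)] For $D\ge n$, the singular values of an $n\times D$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt D$, with probability at least $1-2e^{-t^2/2}$ \citep[Section 7.3]{vershynin}.
\item[(F2)] With probability at least $1-Ce^{-cn}$, every $u\in\R^d$ satisfies $\|Xu\|/\sqrt n\ge\frac14\|u\|-9\sqrt{\log d/n}\,\|u\|_1$ \citep[Theorem 1]{rwy10}.
\item[(F3)] If $Z$ is an affine function of $\eta$ and $2\le a\le b$, then $\|Z\|_{L^b}\le\sqrt{(b-1)/(a-1)}\,\|Z\|_{L^a}$. Also, the Gaussian noise operator with correlation $(b-1)^{-1/2}$ is a contraction from $L^2$ to $L^b$. Both are forms of hypercontractivity \citep[Chapters 9--11]{odonnell}.
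\end{itemize}

\paragraph{Proof of Proposition \ref{pro:norm}.} By Jensen's inequality,
\[
V_{\bm\xi^n}(\theta_n)\le V_{\bm\xi^n}(\tilde\theta)=\E[w_0^q]\,\E[\mathcal R_P(\tilde\theta)^q]\le\E[w_0^q]\,\|\tilde\theta\|_{p_0,q}^{2q}.
\]
Keeping only the first atom of $P$ in \eqref{eq:W} gives $V_{\bm\xi^n}(\theta_n)\ge\E[w_0^q]\E[\pi_1^q]\|\theta_n\|_{p_0,q}^{2q}$. Keeping only the data terms and applying Jensen's inequality gives $V_{\bm\xi^n}(\theta_n)\ge(\|Y-X\theta_n\|^2/(\alpha+n))^q$. This proves both bounds. As $\alpha\downarrow0$, $\E[\pi_1^q]\to1$ and $\E[w_0^q]\to0$. So $\theta_n$ stays bounded, and each limit point is an interpolant of least norm. That interpolant is unique, because the norm is strictly convex. \qed

\medskip
For Theorem \ref{thm:upper}, let $\Psi(\theta):=\|\eta^\top\theta\|_{L^k}$, so that $\|\theta\|_{p_0,q}=\Psi(\theta)/d$ for the cube prior. Let $\iota:[-1,1]\to[0,\log2]$ be the Legendre transform of $\log\cosh$. It satisfies $\iota'=\operatorname{artanh}$ and $\iota''(u)=1/(1-u^2)$. Put $I(m):=\sum_j\iota(m_j)$. The next lemma combines the log-concavity of normalized Rademacher moments \citep{newman,nayar} with a coefficient estimate of the kind used by \citet{gurvits}.

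\begin{lemma}\label{lem:moments}
Let $q$ be a positive integer. For all $\theta\in\R^d$, $m\in[-1,1]^d$ and $t>0$,
\[
(m^\top\theta)\,e^{-I(m)/k}\le\Psi(\theta)\le\frac{k}{et}\Big(2\prod_j\cosh(t\theta_j)\Big)^{1/k}.
\]
\end{lemma}

\begin{proof}
For $u\ge0$ we have $(eu/k)^k\le e^u\le2\cosh u$. Taking $u=t|\eta^\top\theta|$ and averaging gives the upper bound.

For the lower bound, we may assume $a:=m^\top\theta>0$. Write $\prod_j\cosh(z\theta_j)=\sum_lc_lz^{2l}$, where $c_l=\E(\eta^\top\theta)^{2l}/(2l)!>0$. By the product formula for $\cosh$, the $c_l$ are the elementary symmetric functions of a summable nonnegative sequence. Newton's inequalities then show that $(l!\,c_l)_l$ is log-concave. So there is $\gamma>0$ with $l!\,c_l\le q!\,c_q\gamma^{l-q}$ for all $l$. At $z=\sqrt{q/\gamma}$, this gives
\[
q!\,c_q\Big(\frac{ez^2}{q}\Big)^q\ge\prod_j\cosh(z\theta_j)\ge e^{za-I(m)}\ge\Big(\frac{eza}{k}\Big)^ke^{-I(m)}.
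\]
With $\omega_l:=l!\,(e/l)^l$, it follows that $\Psi(\theta)^k=k!\,c_q\ge(\omega_k/\omega_q)\,a^ke^{-I(m)}$. The sequence $(\omega_l)$ is increasing, which finishes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}.} Condition on $\varepsilon$, and let $S$ be a set of size $s$ containing the support of $\theta_*$. Put
\[
M:=600,\qquad\varrho^2:=M^2k\Big(\kappa+\frac nd\Big)=M^2\Big(\frac{2sd}n+\frac{kn}d\Big).
\]
The assumptions give $n\ge s\log d/c^2$. For $c$ small enough, they also give $k\le d/(32\log d)$ and $\varrho^2\le k/100$.

\emph{Step 1: fitting the noise.} Let $\bar\varepsilon=\varepsilon/\|\varepsilon\|$, $g=X^\top\bar\varepsilon$ and $X_\perp=X-\bar\varepsilon g^\top$. Then $g\sim\mathcal N(0,I_d)$ is independent of $X_\perp$. With probability at least $1-C/d$, the conclusion of (F2) holds and
\[
\|g\|_\infty\le2\sqrt{\log d},\qquad\|X\|\le2\sqrt d,\qquad X_{S^c}X_{S^c}^\top\succeq\tfrac d2I_n.
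\]
The last condition implies $\|g_{S^c}\|^2\ge d/2$.

For $0<\tau\le\sqrt{2k/d}$ we have $\tau\|g\|_\infty\le1/2$. Define $b_j=\operatorname{artanh}(\tau g_j)$ for $j\notin S$, $b_j=0$ for $j\in S$, and $t=g^\top b/\|\varepsilon\|$. Note that $|\tau g_j|\le|b_j|\le2|\tau g_j|$ for $j\notin S$. The left side of the equation
\begin{equation}\label{eq:tau}
t\|\theta_*\|_1+\tau g^\top b=k
\end{equation}
increases continuously from $0$ with $\tau$, and is at least $\tau^2d/2$. So the equation has a unique solution $\tau$ in the stated range, which we now fix.

Put $v=b/t$. Then $g^\top v=\|\varepsilon\|$, and
\begin{equation}\label{eq:v}
Xv=\varepsilon+X_\perp v,\qquad\|b\|^2\le2\tau g^\top b\le2k,\qquad\|v\|\le\frac{2\|\varepsilon\|}{\|g_{S^c}\|}\le3\sigma\sqrt{n/d}.
\end{equation}
One of the two terms in \eqref{eq:tau} is at least $k/2$. If it is the second, then $(g^\top b)^2\ge\tau\|g_{S^c}\|^2g^\top b\ge dk/4$. In either case,
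\begin{equation}\label{eq:t}
\frac1{t^2}\le\frac{4s\|\theta_*\|^2}{k^2}+\frac{4\sigma^2n}{dk}.
\end{equation}

Since $v$ is a function of $g$, we may also assume $\|X_\perp v\|\le2\sqrt n\|v\|$, at a cost of $e^{-n/2}$ in probability. Hence there is $v'$ supported on $S^c$ with $Xv'=-X_\perp v$ and $t^2\|v'\|^2\le16kn/d$. It satisfies $g^\top v'=\bar\varepsilon^\top Xv'=0$. The vector $\tilde\theta:=\theta_*+v+v'$ is an interpolant.

\emph{Step 2: the norm of the interpolant.} Let $I_0=\sum_{j\notin S}\iota(\tau g_j)$. On $S$, use $\log\cosh u\le|u|$. On $S^c$, expand $\log\cosh$ at $b_j$, where its value is $\tau g_jb_j-\iota(\tau g_j)$ and its slope is $\tau g_j$. Its second derivative is at most $1$, so
\[
\sum_j\log\cosh(t\tilde\theta_j)\le t\|\theta_*\|_1+\tau g^\top b-I_0+t\tau g^\top v'+\tfrac12t^2\|v'\|^2\le k-I_0+\frac{8kn}d.
\]
Lemma \ref{lem:moments} gives
\[
\Psi(\tilde\theta)\le\frac kt\exp\Big\{\frac{-I_0+8kn/d+\log2}{k}\Big\}\le\frac{2k}t.
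\]
As $\alpha\le1$, we have $\E[\pi_1^q]\ge1/(q+1)$. With $r=Y-X\theta_n$, Proposition \ref{pro:norm} therefore yields
\begin{equation}\label{eq:near}
\Psi(\theta_n)\le\frac kt\exp\Big\{\frac{-I_0+8kn/d+\log(k+2)}{k}\Big\},\qquad\|r\|\le\frac{\sqrt{2n}}d\cdot\frac{2k}t\le\frac{\sqrt n}t.
\end{equation}

\emph{Step 3: the shape of the error.} Let $m$ equal $\operatorname{sign}(\theta_*)$ on $S$ and $\tau g$ on $S^c$. Take any $z$ supported on $S^c$ with $\|z\|_\infty\le1/4$ and $\|z\|\le\varrho$. Since $\iota''\le4$ on $[-3/4,3/4]$,
\[
I(m+z)\le s\log2+I_0+b^\top z+2\varrho^2.
\]
Each of $kn/d$, $s$ and $\log(k+2)$ is at most $\varrho^2/M^2$; for the last one, use $\varrho^2/M^2\ge2\sqrt{2k}$. Thus Lemma \ref{lem:moments} and \eqref{eq:near} give
\[
t(m+z)^\top\theta_n\le k\exp\Big\{\frac{b^\top z+3\varrho^2}k\Big\}\le k+b^\top z+7\varrho^2.
\]
The second inequality uses $|b^\top z+3\varrho^2|\le2\varrho\sqrt k\le k$ and $e^u\le1+u+u^2$ for $|u|\le1$.

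By \eqref{eq:tau}, $t(m+z)^\top(\theta_*+v)=k+b^\top z$. So $\Delta:=\theta_n-\theta_*-v$ satisfies $(m+z)^\top\Delta\le7\varrho^2/t$. Moreover $X\Delta=-r-X_\perp v$, whence $g^\top\Delta=-\bar\varepsilon^\top r$ and
\[
m^\top\Delta=\tau g^\top\Delta+(m-\tau g)_S^\top\Delta_S\ge-\tau\|r\|-\tfrac32\sqrt s\|\Delta\|.
\]
Since $\tau\|r\|\le\sqrt{2kn/d}/t\le\varrho^2/t$, we conclude that
\[
z^\top\Delta\le B:=\tfrac32\sqrt s\|\Delta\|+8\varrho^2/t
\]
for all admissible $z$. The support function of the intersection of the two balls constraining $z$ is the infimal convolution of their support functions. Hence $\Delta_{S^c}=\Delta'+\Delta''$ with $\|\Delta'\|_1\le4B$ and $\|\Delta''\|\le B/\varrho$.

\emph{Step 4: the size of the error.} Let $u=\Delta-\Delta''$. Then $\|u\|_1\le5B$ and
\[
\frac{\|Xu\|}{\sqrt n}\le\frac1t+2\|v\|+2\sqrt{\frac dn}\,\frac B\varrho.
\]
Apply (F2) to $u$, and use $\sqrt{\log d}\le\sqrt d/\varrho$. This gives
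\[
\|\Delta\|\le\frac4t+8\|v\|+189\sqrt{\frac dn}\,\frac B\varrho.
\]
As $\sqrt{sd/n}\le\varrho/M$, the coefficient of $\|\Delta\|$ on the right is less than $1/2$. Therefore
\[
\|\theta_n-\theta_*\|^2\lesssim\|v\|^2+\frac{d\varrho^2}{nt^2}.
\]
Substituting \eqref{eq:v} and \eqref{eq:t} proves the theorem. \qed

\medskip
Theorem \ref{thm:lower} rests on two lemmas. For $\phi(t)=t^q$, the function $W$ is differentiable. Let $m=\nabla_\theta W$ and $\nu=\nabla_rW$, both evaluated at $(\theta_n,Y-X\theta_n)$. Optimality means that $m=X^\top\nu$. The first lemma uses only the convexity of $W$.

\begin{lemma}\label{lem:reflection}
Under \eqref{eq:model}, for every index $l$ and every $\delta>0$,
\[
\PP\big[m_l\le\delta\,\nu^\top\varepsilon\big]\ge\tfrac12-\PP\big[(\theta_n-\theta_*)_l\le-\delta\big].
\]
\end{lemma}

\begin{proof}
Reflect each row of the standard Gaussian matrix $[X,\varepsilon]$ in the hyperplane orthogonal to $(e_l,-\delta)$. This gives a second data set $[X',\varepsilon']$ with the same $\theta_*$. Let $\theta'$ be its minimizer and $r'=X'(\theta_*-\theta')+\varepsilon'$ its residual, and let $r=Y-X\theta_n$. The reflection is a measure-preserving involution, so the two data sets are exchangeable. Hence $W(\theta',r')\le W(\theta_n,r)$ with probability at least $1/2$.

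By the formula for a reflection,
\[
r'=Y-X\theta'+\lambda(Xe_l-\delta\varepsilon),\qquad\lambda:=\frac{2\,(\delta+(\theta'-\theta_*)_l)}{1+\delta^2}.
\]
Convexity and $m=X^\top\nu$ give
\[
W(\theta',r')-W(\theta_n,r)\ge m^\top(\theta'-\theta_n)+\nu^\top(r'-r)=\lambda\,(m_l-\delta\,\nu^\top\varepsilon).
\]
So $m_l\le\delta\nu^\top\varepsilon$ whenever the left side is nonpositive and $\lambda>0$. Since $\theta'$ has the same law as $\theta_n$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:gradient}
Let $p_0$ be symmetric and $\phi(t)=t^q$ with $q\ge2$. Fix $(\theta,r)$ and put $m=\nabla_\theta W(\theta,r)$. Suppose that $\theta_l>0$, and that $|\theta_j|\le\theta_l/L$ for all $j$ in a nonempty set $J$, where $L\ge4$. Then $m_l>0$ and
\[
\frac1{|J|}\sum_{j\in J}|m_j|\le C\Big(\frac1L+\sqrt{\frac q{|J|}}\Big)m_l.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to Rademacher sums.} With independent standard normal variables $\gamma_0,\gamma_1,\dots$, define
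\[
\zeta=\gamma_0\Big(\sum_{i=1}^nw_ir_i^2\Big)^{1/2}+\sum_{i\ge1}\gamma_i\sqrt{w_0\pi_i}\,y_i^0,\qquad A=-\sum_{i\ge1}\gamma_i\sqrt{w_0\pi_i}\,x_i^0.
\]
Given the weights and atoms, $\zeta+A^\top\theta$ is a centered normal variable whose variance is the argument of $\phi$ in \eqref{eq:W}. So $W(\theta,r)$ is a positive constant times $\E|\zeta+A^\top\theta|^k$, and we drop the constant. The law of $(\zeta,A)$ is invariant under signed permutations of $A$. We may therefore assume that all $\theta_j\ge0$.

Put $a_j=|A_j|$. For fixed $\zeta$, let
\[
H(\beta):=\big(\E_\eta|\zeta+\eta^\top\beta|^k\big)^{1/k}.
\]
Then $W=\E[H(\beta)^k]$ and $m_j=\E[a_j\,\partial_j(H^k)(\beta)]$, where $\beta_j=\theta_ja_j$. The function $H$ is convex and invariant under signed permutations. On the nonnegative orthant it is therefore monotone under weak majorization. In particular, it does not increase when two coordinates are replaced by two whose maximum and sum are no larger.

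\emph{Step 2: the gradient of $H$.} Realizations with $H=0$ contribute nothing to the expectations below, so assume $H>0$. Put $u_j=k\beta_j/H$ and $\psi_j=\min\{1,u_j\}$. Let $H_{j,\lambda}$ be the value of $H$ when $\beta_j$ is replaced by $\lambda\beta_j$. Averaging over $\eta_j$ and applying the fundamental theorem of calculus,
\begin{equation}\label{eq:int}
\partial_j(H^k)=k(k-1)\beta_j\int_0^1\E_\eta\Big|\zeta+\lambda\beta_j\eta_j+\sum_{i\ne j}\beta_i\eta_i\Big|^{k-2}\mathrm d\lambda\ \asymp\ k^2\beta_j\int_0^1H_{j,\lambda}^{k-2}\,\mathrm d\lambda.
\end{equation}
The comparison follows from (F3), because $((k-1)/(k-3))^{(k-2)/2}\le e^2$ for $k\ge4$.

Now $H-(1-\lambda)\beta_j\le H_{j,\lambda}\le H$. The upper bound, together with $\partial_jH\le1$, gives $\partial_jH\lesssim\psi_j$. The lower bound gives $H_{j,\lambda}\ge(1-1/k)H$ whenever $1-\lambda\le\min\{1,1/u_j\}$, and hence $\partial_jH\gtrsim\psi_j$. By (F3), $H$ is also $\sqrt k$-Lipschitz, so $\sum_j(\partial_jH)^2\le k$. In summary,
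\begin{equation}\label{eq:psi}
\partial_j(H^k)\asymp kH^{k-1}\psi_j,\qquad m_j\asymp k\,\E[H^{k-1}a_j\psi_j],\qquad\sum_{j\in J}\psi_j\lesssim\sqrt{k|J|}.
\end{equation}
Since $\theta_l>0$ and $\PP[a_l>0]>0$, this shows that $m_l>0$.

\emph{Step 3: exchanging two coordinates.} We claim that, for $j\in J$,
\begin{equation}\label{eq:claim}
\E[H^{k-1}a_j\psi_j]\lesssim\E\big[H^{k-1}a_l\psi_l\,(\psi_j+1/L)\big].
\end{equation}
On the event $a_j\le a_l$, we have
\begin{equation}\label{eq:psi2}
\psi_j\le\psi_l(\psi_j+1/L).
\end{equation}
This is clear if $u_l\ge1$, and otherwise $\psi_j\le u_l/L=\psi_l/L$. So the part of the left side of \eqref{eq:claim} coming from $\{a_j\le a_l\}$ obeys the bound.

By exchangeability of $a_j$ and $a_l$, the remaining part equals
\[
\E\big[\mathbf 1\{a_j<a_l\}\,U\big],\qquad U:=a_l\min\big\{\tilde H^{k-1},\,k\theta_ja_l\tilde H^{k-2}\big\}.
\]
Here $\tilde H$ is the value of $H$ when $(\beta_l,\beta_j)$ is replaced by $(\theta_la_j,\theta_ja_l)$. On $\{a_j<a_l\}$ this replacement increases neither the maximum nor the sum, so $\tilde H\le H$. There are two cases.

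If $a_l/2\le a_j<a_l$, then $U\le2H^{k-1}a_l\psi_j$, and \eqref{eq:psi2} applies.

If $a_j<a_l/2$, then $\theta_la_j+\theta_ja_l\le\frac34\beta_l$. So $\tilde H\le H_{l,\lambda}$ for all $\lambda\in[3/4,1]$. By \eqref{eq:int} and \eqref{eq:psi},
\[
U\le\frac{a_l}L\,k\beta_l\tilde H^{k-2}\lesssim\frac{a_l}{kL}\,\partial_l(H^k)\lesssim\frac{H^{k-1}a_l\psi_l}{L}.
\]
This proves \eqref{eq:claim}. Summing it over $j\in J$ and using \eqref{eq:psi} completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}.} Write $\Delta=\theta_n-\theta_*$. Suppose that $0<\delta\le1/8$ satisfies $\PP[\|\Delta\|\ge\delta]\le1/16$. It suffices to prove that $\delta^2\gtrsim\min\{1,sd/(nq)\}$.

When $\|\Delta\|<\delta$, at most $s/16$ coordinates of $\Delta$ have absolute value at least $4\delta/\sqrt s$. So some fixed $l\le s$ satisfies $\PP[|\Delta_l|\ge4\delta/\sqrt s]\le1/8$. By Lemma \ref{lem:reflection}, with probability at least $3/8$,
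\begin{equation}\label{eq:small}
m_l\le\frac{4\delta}{\sqrt s}\,\nu^\top\varepsilon.
\end{equation}

Symmetrization and contraction give $\E\sup_{\|z\|=1}\big|\|X^\top z\|_1-\sqrt{2/\pi}\,d\big|\le4\sqrt{nd}$. Together with (F1) and $d\ge Cn$, this shows that, with probability at least $15/16$,
\begin{equation}\label{eq:kashin}
\|X^\top z\|_1\ge\tfrac d2\|z\|\quad\text{and}\quad\|X^\top z\|\le2\sqrt d\|z\|\qquad\text{for all }z\in\R^n.
\end{equation}
Also $\PP[\|\varepsilon\|>4\sqrt n]\le1/16$. Since $3/8>1/8+3/16$, there is an outcome on which \eqref{eq:small} and \eqref{eq:kashin} hold, $\|\varepsilon\|\le4\sqrt n$, $\|\Delta\|<\delta$ and $|\Delta_l|<4\delta/\sqrt s$.

On this outcome, $(\theta_n)_l\ge1/(2\sqrt s)$. Let $J=\{j>s:|(\theta_n)_j|\le12\delta/\sqrt d\}$. We may assume $s\le d/144$, so that $|J^c|\le s+d/144\le d/64$. By \eqref{eq:kashin} and the Cauchy--Schwarz inequality,
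\[
\sum_{j\in J}|m_j|\ge\Big(\frac d2-2\sqrt{d|J^c|}\Big)\|\nu\|\ge\frac d4\|\nu\|.
\]
Lemma \ref{lem:gradient} applies with $L=\frac13\sqrt{d/s}\ge4$. It gives $m_l>0$, hence $\nu\ne0$. Combined with \eqref{eq:small}, it also gives
\[
\|\nu\|\lesssim\sqrt{\frac{s+q}d}\;m_l\lesssim\sqrt{\frac{s+q}d}\;\delta\sqrt{\frac ns}\,\|\nu\|.
\]
Thus $\delta^2\gtrsim sd/(n(s+q))\ge\frac12\min\{1,sd/(nq)\}$. \qed

\medskip
Theorems \ref{thm:all} and \ref{thm:MC} use the same construction. It shows that a quadratic penalty which is small near many basis vectors is also small on some dense interpolant.

\begin{lemma}\label{lem:dense}
Assume \eqref{eq:model}, $d\ge Cn$ and $\|\theta_*\|\le1$. Fix $\bar b$ with $\|\bar b\|\le1$, a set $J$ of at least $d/2$ indices, and vectors $b_j$ with $\|b_j-e_j\|\le1/4$ for $j\in J$. There is a data-dependent vector $u$, with the same law as $-u$ and with $\|u\|\le1/2$, such that:
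\begin{enumerate}
\item with probability at least $0.9$, $\bar b+\lambda u$ is an interpolant for some $\lambda\in[0,1]$;
\item for every $q\ge1$ and every fixed nonnegative quadratic polynomial $G$ with Hessian $2A$,
\[
\|G(\bar b+u)\|_{L^q}\le G(\bar b)+\frac{Cqn}{d}\cdot\frac1d\sum_{j\in J}b_j^\top Ab_j.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ and $B_0$ have columns $(b_j)_{j\in J}$ and $(e_j)_{j\in J}$. The squared Frobenius norm of $B-B_0$ is at most $|J|/16$, so at most $|J|/4$ of its singular values exceed $1/2$. Hence $BB^\top$ has at least $3d/8$ eigenvalues that are at least $1/4$. Intersect the span of the corresponding eigenvectors with $(\theta_*-\bar b)^\perp$, and let $\Pi$ be the orthogonal projection onto the result. Then $\operatorname{rank}\Pi\ge d/4$ and $\Pi\preceq4BB^\top$.

The vector $f=Y-X\bar b$ is independent of $X\Pi$, and $\E\|f\|^2\le5n$. Let $v$ be the solution of $X\Pi v=f$ of least Euclidean norm. Then $\bar b+v$ is an interpolant, and the law of $v$ is rotation invariant in the range of $\Pi$. By (F1) and Markov's inequality, $\|v\|\le40\sqrt{n/d}$ with probability at least $0.9$. So $u:=40\sqrt{n/d}\,v/\|v\|$ satisfies the first claim.

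Let $\Gamma\sim\mathcal N(0,\Pi)$ and $\gamma=40\sqrt{n/d}/\E\|\Gamma\|\lesssim\sqrt n/d$. The vector $u$ is distributed as the conditional mean of $\gamma\Gamma$ given its direction. As $G^q$ is convex,
\[
\|G(\bar b+u)\|_{L^q}\le\|G(\bar b+\gamma\Gamma)\|_{L^q}.
\]
The function $\sqrt G$ is the norm of an affine map, so it is convex too. By Jensen's inequality, $\sqrt G(\bar b+\gamma\Gamma)$ is at most the image of $\sqrt G(\bar b+\sqrt{k-1}\,\gamma\Gamma)$ under the noise operator with correlation $(k-1)^{-1/2}$. Hence (F3) gives
\[
\|G(\bar b+\gamma\Gamma)\|_{L^q}\le\E\,G(\bar b+\sqrt{k-1}\,\gamma\Gamma)=G(\bar b)+(k-1)\gamma^2\operatorname{tr}(A\Pi).
\]
Finally, $\operatorname{tr}(A\Pi)\le4\sum_{j\in J}b_j^\top Ab_j$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:all}.} Put $F=W(\cdot,0)$. Then $V_{\bm\xi^n}\ge F$, with equality at interpolants. Let $b_j^\pm$ minimize $F$ over the closed ball of radius $1/4$ around $\pm e_j$. Let $a$ be the largest of these $2d$ minima, and let $\theta_*$ be the center of a ball where it occurs. If some interpolant has $F<a$, then $\theta_n$ lies outside that ball. We show that this happens with probability at least $1/3$.

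Let $\bar b$ be the average of the $2d$ points $b_j^\pm$. Then $\|\bar b\|\le1/4$, and $F(\bar b)<a$ by strict convexity. Apply Lemma \ref{lem:dense} with $b_j=(b_j^+-b_j^-)/2$ and $J=\{1,\dots,d\}$. Fix a realization of $G=w_0\mathcal R_P$, and let $\bar G$ be its average over the points $b_j^\pm$. Then $\bar G\ge G(\bar b)+d^{-1}\sum_jb_j^\top Ab_j$. For $c$ small enough, the index assumption and the convexity of $\phi$ give
\[
\E_u\,\phi(G(\bar b+u))\le\phi\big(\|G(\bar b+u)\|_{L^q}\big)\le\phi\big(0.9\,G(\bar b)+0.1\,\bar G\big)\le0.9\,\phi(G(\bar b))+\frac{0.1}{2d}\sum_{j,\pm}\phi(G(b_j^\pm)).
\]
Averaging over $G$, we obtain $\E F(\bar b+u)-F(\bar b)\le0.1\,(a-F(\bar b))$.

The variable $F(\bar b+u)+F(\bar b-u)-2F(\bar b)$ is nonnegative. By Markov's inequality, the probability that both $F(\bar b+u)$ and $F(\bar b-u)$ are at least $a$ is at most $0.1$. By the symmetry of $u$, $\PP[F(\bar b+u)<a]\ge0.45$. On this event, $F<a$ on the whole segment from $\bar b$ to $\bar b+u$. The segment contains an interpolant except with probability $0.1$, and $0.45-0.1>1/3$. \qed

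\paragraph{Proof of Theorem \ref{thm:main}.} By taking $C$ large, we may assume that $n$, and hence $d/n$, exceeds any given constant.

For the upper bound, take the cube prior, $\alpha=1$ and $q'=\lfloor\min\{q,cd/\log d\}\rfloor$, with $c$ as in Theorem \ref{thm:upper}. Then
\[
\kappa:=\frac{sd}{nq'}\asymp\frac sn\Big(\log d+\frac dq\Big),\qquad\frac nd\le\frac1n\le\kappa.
\]
If $\kappa\le c$, apply Theorem \ref{thm:upper}, noting that $\sigma^2\le2$ with probability at least $0.99$. If $\kappa>c$, it is enough to attain a constant, and we use the exponent $1$ instead. Then $\theta_n$ is a Ridge estimator, whose Euclidean norm is at most that of any interpolant. By (F1), this is at most $1$ with probability at least $0.95$.

For the lower bound, Theorem \ref{thm:lower} covers the exponents $q'\in[2,q]$, and Theorem \ref{thm:all} covers $q'<2$. So $\mathcal E\gtrsim\min\{1,sd/(nq)\}$. The bound $\mathcal E\gtrsim s\log d/n$ holds for every estimator, by the usual packing argument \citep{rwy11}. Indeed, there are at least $\exp(cs\log(d/s))$ vectors that are $s$-sparse, have norm $\delta$ and are pairwise $c\delta$ apart. The Kullback--Leibler divergences between their sample laws are at most $2n\delta^2$. Fano's inequality applies when $\delta^2$ is a small multiple of $s\log(d/s)/n$. This value is at most $1$, and $\log(d/s)\ge\frac12\log d$. \qed

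\paragraph{Proof of Proposition \ref{pro:exact}.} Let $Z\sim\mathrm{Gamma}(\alpha+n,1)$ be independent of $p\sim Q_{\bm\xi^n}$. Then $Zp$ is a gamma process with base measure $\alpha p_0+\sum_i\delta_{\xi_i}$. For $l\le q$, the $l$th cumulant of $Z\mathcal R_p(\theta)$ is therefore $(l-1)!\,(\sum_ir_i^{2l}+\alpha\mu_l(\theta))$. Its $q$th moment is $(\alpha+n)_qV_{\bm\xi^n}(\theta)$, so the moment--cumulant relation gives the first formula. The formula for $\mu_l$ follows from $\E e^{z\theta^\top x}=\prod_j\cosh(z\theta_j/d)$. Computing the residuals and their power sums takes $O(nd+nq)$ operations. Multiplying $d$ truncated series and exponentiating one more takes $O(dq^2)$. \qed

\paragraph{Proof of Theorem \ref{thm:MC}.} Condition on the weights, the indices and the prior draws. Let $G_l(\theta)=\theta^\top A_l\theta$ be the contribution of the prior atoms to the $l$th inner sum, and put $F=N^{-1}\sum_l\phi\circ G_l$. Then $\hat V_{\bm\xi^n}\ge F$, with equality at interpolants. The criterion has a minimizer, since it is constant along a subspace and coercive on its orthogonal complement.

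Let $b_j$ minimize $F$ over the closed ball of radius $1/4$ around $e_j$. Let $J$ consist of $\lceil d/2\rceil$ indices with the smallest values $F(b_j)$. Take $\theta_*=e_i$ with $i\notin J$, and apply Lemma \ref{lem:dense} with $\bar b=0$ and $q=\log(10N)$. By Markov's inequality, $G_l(u)>e\|G_l(u)\|_{L^q}$ has probability at most $1/(10N)$. So, for $c$ small enough, with probability at least $0.8$ some $\lambda u$ with $\lambda\in[0,1]$ is an interpolant and
\[
G_l(\lambda u)\le\frac1{|J|}\sum_{j\in J}G_l(b_j)\qquad\text{for all }l.
\]
Convexity of $\phi$ then gives
\[
\hat V_{\bm\xi^n}(\lambda u,T,N)=F(\lambda u)\le\frac1{|J|}\sum_{j\in J}F(b_j)\le F(b_i)\le\min_{\|\theta-e_i\|\le1/4}\hat V_{\bm\xi^n}(\theta,T,N).
\]
Since $\|\lambda u\|\le1/2$, the point $\lambda u$ lies outside the ball around $e_i$. Hence so does some minimizer.

This holds for $\lfloor d/2\rfloor$ values of $i$. Averaging over a uniform $i$ and over the simulation, some fixed $i$ has failure probability at least $0.8\lfloor d/2\rfloor/d\ge1/3$. \qed

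\end{document}
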